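# A Universally Truthful Mechanism for Electric Vehicle Charging with Near-Optimal Welfare under Joint Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*— A mediator who schedules $n$ electric vehicles over $T$ time slots wants truthful users, private data and a nearly optimal schedule. We show that exact truthfulness adds at most logarithmic factors to the worst-case cost of privacy, provided that the mediator sets the bills. Users may have arbitrary quasilinear valuations over charging profiles of bounded energy, and the grid cost is convex with bounded nonnegative marginal cost. Our mechanism is $(\epsilon,\delta)$-jointly differentially private. Reporting truthfully and following the assignment is a dominant strategy for every outcome of its coins. Its expected welfare loss, summed over all users, is $\tilde O(T/\epsilon)$. For $n\ge 2T/\epsilon$ and $\delta\le\epsilon/10$, a loss of $\Omega(T/\epsilon)$ is unavoidable even without incentive constraints. The mechanism examines $n^{O(T)}$ prices. We also give an exactly truthful, distributed, polynomial-time mechanism with $\delta=0$, whose loss is $\tilde O(T^3/\beta+T^2/\epsilon)$ with probability at least $1-\beta-2/n$.**

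## I. Introduction

Coordinated charging of electric vehicles (EVs) relies on information that only the drivers have: when a car is plugged in, how much energy it needs, and how costly a delay would be. This information reveals daily routines, and a driver may be able to lower his bill by distorting it.

McSherry and Talwar [18] observed that differential privacy addresses both problems, because a user with little influence has little to gain from lying. When each user receives an assignment of his own, the appropriate notion is *joint* differential privacy [17]. Han, Topcu and Pappas [10] applied it to EV charging under a fixed electricity tariff. They obtained approximate truthfulness, with an incentive guarantee that improves as the optimality guarantee worsens. They also asked how their approach compares with the tax rules of Tanaka et al. [20], whose incentives do not rest on randomness.

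A similar compromise appears elsewhere. The jointly private allocation algorithms of [11], [12], [15] include ones whose error is nearly independent of $n$, but these are at best approximately truthful; see also [4], [9]. The exactly truthful mechanisms of [3], [14] satisfy standard differential privacy, which rules out useful individual assignments [11]. For general valuations, the best exactly truthful jointly private mechanism that we know of is that of Huang and Zhu [15]. It serves users one at a time and needs a supply that grows like $\sqrt n$.

Contribution: We show that the compromise can be avoided when the mediator designs the bills. We use the strongest standard notion for randomized mechanisms, *universal* truthfulness: no deviation helps a user, even if he knows all other reports and all of the mediator's coins. The results assume bounded energy per user and a convex grid cost with bounded nonnegative marginal cost. They need no concavity, substitutability or prior on the valuations.

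The main result (Theorem 14) is a universally truthful, $(\epsilon,\delta)$-jointly private mechanism with expected loss $\tilde O(T/\epsilon)$. For $n\ge2T/\epsilon$ and $\delta\le\epsilon/10$, this is optimal up to logarithms among all jointly private mechanisms (Proposition 15). The mediator perturbs the Lagrangian dual function with noise at every price scale. It then charges each user a Vickrey–Clarke–Groves (VCG) payment computed from the perturbed, nonconvex dual. The computation is exponential in $T$. The second result (Theorem 18) is a polynomial-time price-broadcast protocol with pure privacy and exact incentives against adaptive lies. Its welfare guarantee is weaker and holds with probability $1-\beta-2/n$.

The closest earlier idea is due to Chen et al. [3]. They add noise to each of a few public outcomes and publish the nearly winning ones with their gaps, from which VCG payments can be recovered. We use this device on prices instead of outcomes, and on a tree with exponentially many leaves. Multiscale perturbations were used for universal truthfulness, without privacy, by Vöcking [22]. Our scales resemble the localization of [6], and Lemma 12 is an isolation argument in the style of [2].

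Paper organization: Section II describes the model. Section III identifies prices that induce good schedules. Section IV presents the main mechanism and the lower bound. Section V presents the distributed mechanism.

## II. Tariff induced EV charging game

### A. Notation

We write $\|\cdot\|$ for the $\ell_\infty$-norm, and Lipschitz constants refer to this norm. Let
$$P=[0,1]^T,\qquad \mathcal R=\{r\in\mathbb R_+^T:\|r\|_1\le1\}.$$
The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Throughout, $n\ge2$, $T\le n$, $\epsilon\in(0,1]$ and $\beta,\delta\in(0,1)$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides powers of $\ln(n/\delta)$, or of $\ln n$ under pure privacy.

### B. Electric vehicle charging with a mediator

The *type* of user $i$ consists of a set $\mathcal C_i$ of acceptable charging profiles and a valuation $v_i$ on it. His utility is his value minus his payment, and profiles outside $\mathcal C_i$ have value $-\infty$. The grid has a public cost function $U$.

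**Assumption 1** (Bounded energy and marginal cost)**.**

1) *Each $\mathcal C_i$ is a nonempty compact subset of $\mathcal R$, and $v_i$ is continuous on $\mathcal C_i$.*
2) *The function $U$ is convex on $n\mathcal R$ and has a subgradient in $P$ at every point of $n\mathcal R$.*

Thus energy is measured in units of the largest request, and money in units of the largest cost of serving such a request. The specifications of [10] are the case $\mathcal C_i=\{r:0\le r\le\bar r_i,\ \|r\|_1=E_i\}$ with $v_i=0$. Finite sets $\mathcal C_i$ model on/off chargers and uninterruptible sessions. A user may misreport his entire type.

The welfare of a schedule is
$$W(r_1,\dots,r_n)=\sum_i v_i(r_i)-U\Big(\sum_i r_i\Big).$$
Let $\mathrm{OPT}$ be the supremum of $\sum_i\mathbb E v_i(r_i)-U(\sum_i\mathbb E r_i)$ over random profiles $r_i\in\mathcal C_i$. This is at least the welfare of every schedule. The *loss* of a schedule is $\mathrm{OPT}-W$.

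### C. Truthfulness and privacy

**Definition 2** (Tariff mechanism)**.** A *tariff mechanism* draws coins independently of the reports and gives each user $i$ a continuous function $\pi_i:\mathcal R\to[0,2]$ with $\pi_i(0)=0$. This function depends only on the coins and the reports of the *other* users. User $i$ is assigned a maximizer of $v_i-\pi_i$ on $\mathcal C_i$, according to his report. He pays $\pi_i(r)$ for the profile $r\in\mathcal R$ that he actually uses.

**Lemma 3.** *In a tariff mechanism, for all coins and all reports of the others, a user maximizes his utility by reporting truthfully and following his assignment. If $0\in\mathcal C_i$, he obtains at least $v_i(0)$. Under truthful behavior, the loss is at most $3n$. Moreover, the welfare is at least $W(r')-3k$ for every acceptable schedule $r'$ that differs from the outcome for $k$ users.*

Proof: A user cannot change $\pi_i$, and truthful behavior gives him his favorite profile under $\pi_i$. This proves the first two claims. It also gives $v_i(r_i)\ge v_i(r_i')-2$ for all $r_i'\in\mathcal C_i$. Since $U$ has subgradients in $P$, replacing one user's load by another element of $\mathcal R$ raises $U$ by at most 1. The last two claims follow. ■

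In the language of [10], truthful behavior is an $\eta$-approximate equilibrium with $\eta=0$, for every outcome of the coins and without any deviation penalty.

**Definition 4** (Joint differential privacy [17])**.** Let $M_{-i}$ denote the tariffs, assignments and payments of all users except $i$. The mechanism $M$ is *$(\epsilon,\delta)$-jointly differentially private* if, for all $i$, all report profiles $D,D'$ that differ only for user $i$, and all events $E$,
$$\mathbb P(M_{-i}(D)\in E)\le e^\epsilon\,\mathbb P(M_{-i}(D')\in E)+\delta.$$
Privacy is *pure* if this holds with $\delta=0$. A signal is *differentially private* if the same inequality holds for the whole signal.

**Proposition 5** (Billboard lemma [11])**.** *If each user's output is a function of his own report and one $(\epsilon,\delta)$-differentially private signal, then the mechanism is $(\epsilon,\delta)$-jointly differentially private.*

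## III. Near-optimal schedules via stationary prices

Both mechanisms break ties with small personal surcharges, in the spirit of [13]. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1/n]^T$. Define
$$w_i(p)=\max_{r\in\mathcal C_i}\big(v_i(r)-p\cdot r\big),\qquad u_i(p)=w_i(p+\xi_i).$$
The *demand* $r_i(p)$ is the lexicographically first maximizer in the definition of $u_i(p)$. The function $u_i$ is convex and 1-Lipschitz, with subgradient $-r_i(p)$. Let
$$G(p)=\max_{y\in n\mathcal R}\big(p\cdot y-U(y)\big),\qquad g=G+\sum_iu_i.$$
The dual function $g$ is convex and $2n$-Lipschitz. Assumption 1 gives the first identity below. Weak duality and $u_i\ge w_i-1/n$ give the second statement:
$$U(y)=\max_{q\in P}\big(q\cdot y-G(q)\big)\quad(y\in n\mathcal R),\qquad g(p)\ge\mathrm{OPT}-1\quad(p\in P).\tag{1}$$

Set $\rho=n^{-5}$. The first lemma shows that few users react to a price change of size $\rho$.

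**Lemma 6.** *There is a universal constant $c_0$ such that the following event $\mathcal E_1$ has probability at least $1-1/n$: for all $p,q\in P$ with $\|p-q\|\le\rho$,*
$$\sum_i\|r_i(p)-r_i(q)\|_1\le c_0T\ln n.$$

Proof: Any such pair lies within $2\rho$ of a point $z\in P\cap\rho\mathbb Z^T$. Fix $z$ and $i$, and put $x=z+\xi_i$ and $h=n^{-3}$. Let $r$ be the demand at a price within $2\rho$ of $z$. By the subgradient inequality and the Lipschitz property, its $t$th coordinate satisfies
$$\frac{w_i(x)-w_i(x+he_t)-4\rho}{h}\le r^{(t)}\le\frac{w_i(x-he_t)-w_i(x)+4\rho}{h}.$$
This interval has length $J_{it}=k(x)-k(x-he_t)+8\rho/h$, where
$$k(x)=\frac{w_i(x+he_t)-w_i(x)}h\in[-1,0].$$
The integral of $k(x)-k(x-he_t)$ over any interval of values of $x_t$ telescopes and is at most $h$. Hence $\mathbb E J_{it}\le nh+8\rho/h=9/n^2$.

The variables $d_i=\min\{2,\sum_tJ_{it}\}$ are independent and nonnegative, and $d_i$ bounds $\|r_i(p)-r_i(q)\|_1$. They satisfy $\sum_i\mathbb Ed_i\le9$. Since $e^{d/2}\le1+d$ on $[0,2]$, we obtain $\mathbb P(\sum_id_i>y)\le e^{9-y/2}$. A union bound over the $(n^5+1)^T$ points $z$ completes the proof. ■

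**Definition 7** (Stationary price)**.** For $\Lambda\ge c_0T\ln n$, a price $p\in P$ is *$\Lambda$-stationary* if
$$g(q)\ge g(p)-\Lambda\max\{\|q-p\|,\rho\}\qquad\text{for all }q\in P.$$

Given $p$, define the regret of user $i$ for keeping $r_i(p)$ when the price moves to $q$:
$$B_i(q)=u_i(q)-u_i(p)+r_i(p)\cdot(q-p).\tag{2}$$
This function is nonnegative and 2-Lipschitz, and it vanishes at $p$.

**Lemma 8.** *Suppose that $\mathcal E_1$ holds and $p$ is $\Lambda$-stationary. Then the schedule $(r_i(p))_i$ has loss at most $2\Lambda+1$, and for all $q\in P$,*
$$\sum_iB_i(q)\le\max\{g(q)-g(p),0\}+2\Lambda\|q-p\|.\tag{3}$$

Proof: Let $X=\sum_ir_i(p)$ and
$$H(q)=G(q)-G(p)-X\cdot(q-p)=g(q)-g(p)-\sum_iB_i(q).$$
Convexity gives $B_i(q)\le(r_i(p)-r_i(q))\cdot(q-p)$. If $\|q-p\|\le\rho$, the event $\mathcal E_1$ therefore gives $\sum_iB_i(q)\le\Lambda\|q-p\|$. For such $q$, this proves (3) and also $H(q)\ge-2\Lambda\rho$.

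Since $H$ is convex and $H(p)=0$, it follows that $H(q)\ge-2\Lambda\|q-p\|$ when $\|q-p\|\ge\rho$. This proves (3) for the remaining $q$.

In particular, $H\ge-2\Lambda$ on $P$, so (1) yields $U(X)\le p\cdot X-G(p)+2\Lambda$. We also have $v_i(r_i(p))\ge u_i(p)+p\cdot r_i(p)$. The welfare is therefore at least $g(p)-2\Lambda\ge\mathrm{OPT}-1-2\Lambda$. ■

## IV. A universally truthful and jointly private charging mechanism

This section defines the mechanism and proves five lemmas about it. The main theorem follows them.

### A. The mechanism

Set
$$S=\lceil\log_2(2n^6)\rceil,\qquad K=\lceil\log_2(n/\delta)\rceil,\qquad\epsilon_0=\frac{\epsilon}{96SK},\qquad m=\frac{\ln(2n\,13^{TS})}{\epsilon_0}.$$
Let $\tau_s=2^{-s}$ and $P_s=P\cap\tau_s\mathbb Z^T$. Note that $\tau_S\le\rho/(2n)$.

The *price tree* has a root $q_0=0$. A node at level $s\le S$ is a sequence $(q_0,\dots,q_s)$ such that
$$q_j\in P_j,\qquad\|q_j-q_{j-1}\|\le6\tau_j\qquad(1\le j\le s).$$
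Its ancestors are its prefixes, and it has at most $13^T$ children. The leaves are the nodes at level $S$, and the price of a leaf $\ell$ is $p_\ell=q_S$. Different leaves may have the same price. If two leaves share an ancestor at level $s-1$, then
$$\|p_\ell-p_{\ell'}\|\le24\tau_s.\tag{4}$$

---

**Algorithm 1** Universally truthful, jointly private EV charging.

**Input**: $U$, the reported types, $\epsilon$ and $\delta$. **Output**: tariffs and assignments.

1) Draw $\xi_1,\dots,\xi_n$. Draw an independent $Z_a\sim\mathrm{Lap}(1/\epsilon_0)$ for every node $a$ other than the root.

2) Give each leaf $\ell=(q_0,\dots,q_S)$, with prefixes $a_s=(q_0,\dots,q_s)$, the score
$$F(\ell)=g(q_S)+\sum_{s=1}^S\tau_sZ_{a_s}+4m\sum_{s=1}^S\|q_S-q_s\|.\tag{5}$$
The *winner* $\hat\ell$ is the leaf of least score, which is almost surely unique. Let $\hat p$ be its price.

3) Give user $i$ the tariff
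$$\pi_i(r)=\Psi_i(0)-\Psi_i(r)+\xi_i\cdot r,\qquad\Psi_i(r)=\min_\ell\big(F(\ell)-u_i(p_\ell)-p_\ell\cdot r\big).\tag{6}$$

4) Assign him $r_i(\hat p)$ if it maximizes $v_i-\pi_i$ on $\mathcal C_i$. Otherwise, assign him the lexicographically first maximizer.

---

We call the last two terms of (5) the *noise* and the *penalty*. The quantity $F(\ell)-u_i(p_\ell)$ does not involve the report of user $i$. Moreover, $0\le\Psi_i(0)-\Psi_i(r)\le\|r\|_1$. Hence Algorithm 1 is a tariff mechanism, and only privacy and welfare remain to be analyzed.

### B. Joint differential privacy

For a node $a$, let $V(a)$ be the least score of a leaf below or equal to $a$. The *gap* of a node $b$ at level $s$ with parent $a$ is $(V(b)-V(a))/\tau_s$.

Call the root *live*, and call another node live if its parent is live and its gap is at most 48. Every internal node has a child of gap zero. Thus, when $a$ is live, $V(a)$ is attained at a live leaf.

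The *billboard* consists of $\xi$, the live subtree, and the numbers $F(\ell)-F(\hat\ell)$ for the live leaves $\ell$.

**Lemma 9.** *For every 2-Lipschitz function $f$, every minimizer of $F(\ell)+f(p_\ell)$ is live. Consequently, each user's output is a function of the billboard and his own report.*

Proof: Suppose that $\ell$ is not live. Let $b$ be the first node on its path that is not live, and let $s$ be its level. The best leaf below the parent of $b$ has a score less than $F(\ell)-48\tau_s$. By (4), $f$ differs by at most $48\tau_s$ between the two leaves. So $\ell$ is not a minimizer.

Taking $f(p)=-u_i(p)-p\cdot r$ shows that the minimum in (6) may be restricted to live leaves. Subtracting $F(\hat\ell)$ from all scores does not change $\pi_i$. Finally, the billboard identifies $\hat p$. ■

We will repeatedly use the following property of Laplace noise. If a fixed translation $Z\mapsto Z+d$ maps an event $E$ into an event $E'$, then
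$$\mathbb P(E')\ge e^{-\epsilon_0\|d\|_1}\,\mathbb P(E).\tag{7}$$

The next lemma shows that the live subtree is small, however many children a node has.

**Lemma 10.** *For all reports and all $\xi$, the probability of more than $K$ live leaves is at most $\delta/n$.*

Proof: Write $t\in[0,48S]$ as $t=48(s-1)+x$ with $x\in[0,48]$. Let $A(t)$ be the set of level-$s$ nodes that have a live parent and gap at most $x$. Let $N(t)=|A(t)|$.

Almost surely, every internal node has exactly one child of gap zero, and the positive gaps at each level are distinct. Thus the two definitions of $N$ agree where consecutive levels meet, and $N$ increases by unit jumps. We have $N(0)=1$, and $N(48S)$ is the number of live leaves.

Fix $y>0$ with $x+y\le48$, and a set $A$ of $k$ nodes at level $s$. On the event $A(t)=A$, decrease $Z_a$ by $y$ for all $a\in A$. Then $V$ decreases by exactly $y\tau_s$ on $A$. It also decreases by exactly $y\tau_s$ at every live node of an earlier level, because the best leaf of such a node passes through $A$. At every other node of level at most $s$, it is unchanged.

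Hence the live nodes of earlier levels remain the same. The nodes in $A$ keep their gaps, and all other level-$s$ children of live nodes now have gaps above $x+y$. The translation therefore maps $\{A(t)=A\}$ into $\{A(t)=A(t+y)=A\}$. Applying (7) and summing over $A$ gives
$$\mathbb P\big(N(t)=k,\ N(t+y)>k\big)\le\epsilon_0ky\;\mathbb P(N(t)=k).$$

Sum this inequality over a partition of $[0,t]$ that contains the level boundaries, and let the mesh tend to zero. Since $N$ has unit jumps, Fatou's lemma gives
$$\mathbb P(N(t)>k)\le\epsilon_0k\int_0^t\mathbb P(N(t')\ge k)\,dt'.$$
By induction on $k$, we obtain $\mathbb P(N(t)>k)\le(\epsilon_0t)^k$. Finally, $(48S\epsilon_0)^K\le2^{-K}\le\delta/n$. ■

**Lemma 11.** *The billboard is $(\epsilon,\delta)$-differentially private.*

Proof: Fix $\xi$, and let $D,D'$ differ for user $i$. The change $f=u_i'-u_i$ in the dual function is 2-Lipschitz. Fix a possible live subtree $\mathcal A$ with at most $K$ leaves. For every node $a=(q_0,\dots,q_s)\in\mathcal A$ with $s\ge1$, put
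$$Z_a'=Z_a-\frac{f(q_s)-f(q_{s-1})}{\tau_s}-12.$$
Leave all other coordinates unchanged. This translation depends only on $(\mathcal A,D,D')$, and its $\ell_1$-norm is at most $24SK$.

Suppose that $(D,Z)$ has live subtree $\mathcal A$. Let $F'$ be the scores under $(D',Z')$, and put $c=f(0)-12\sum_{s=1}^S\tau_s$. Consider a leaf $\ell=(q_0,\dots,q_S)$ whose longest prefix in $\mathcal A$ is at level $j$. The changes along its path telescope:
$$F'(\ell)-F(\ell)=c+f(q_S)-f(q_j)+12\sum_{s=j+1}^S\tau_s.$$
The right side equals $c$ when $j=S$. It is at least $c$ otherwise, because $\|q_S-q_j\|\le6\sum_{s=j+1}^S\tau_s$.

So $V$ changes by exactly $c$ on $\mathcal A$, and by at least $c$ elsewhere. It follows that $(D',Z')$ has the same billboard as $(D,Z)$. By (7), for every set $E$ of billboards with subtree $\mathcal A$,
$$\mathbb P_D(E)\le e^{24SK\epsilon_0}\,\mathbb P_{D'}(E)\le e^\epsilon\,\mathbb P_{D'}(E).$$
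Sum over $\mathcal A$. By Lemma 10, subtrees with more than $K$ leaves contribute at most $\delta$. ■

### C. Suboptimality

We first show that the winner is rarely close to a tie. For each level $s$, let $\Gamma_s\tau_s$ be the least value of $F(\ell)-F(\hat\ell)$ among leaves whose level-$s$ prefix differs from that of $\hat\ell$. Let $\Gamma=\min_{1\le s\le S}\Gamma_s$.

**Lemma 12.** *For $x>0$, we have $\mathbb P(\Gamma\le x)\le S\epsilon_0x$.*

Proof: Fix $s$ and a leaf $\ell$. Decreasing by $x$ the variable $Z_a$ at its level-$s$ prefix maps the event that $\ell$ is the unique winner into $\{\hat\ell=\ell,\ \Gamma_s>x\}$. Applying (7) and summing over $\ell$ gives $\mathbb P(\Gamma_s>x)\ge e^{-\epsilon_0x}$. Now take a union bound over $s$. ■

Let $\mathcal E_2$ be the event that $|Z_a|\le m$ for all $a$. The tree has at most $2\cdot13^{TS}$ nodes, so $\mathbb P(\mathcal E_2)\ge1-1/n$. Let $\mathcal E$ be the event that $\mathcal E_1$ and $\mathcal E_2$ hold and that there are at most $K$ live leaves. Then $\mathbb P(\mathcal E)\ge1-3/n$. Put
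$$\Lambda=\max\{41Sm,\ c_0T\ln n\}=O(Sm).$$

**Lemma 13.** *On $\mathcal E$, the price $\hat p$ is $\Lambda$-stationary, and all but $O(K\Lambda/\Gamma)$ users are assigned $r_i(\hat p)$.*

Proof: Write $\hat\ell=(q_0,\dots,q_S)$. To *reroute* $\hat\ell$ from level $s\ge1$ to a target $z\in P_S$, keep $q_0,\dots,q_{s-1}$ and replace each later $q_j$ by a point of $P_j$ nearest to $z$. These points are within $\tau_j/2$ of $z$, so the result is a leaf whenever $\|z-q_{s-1}\|\le5\tau_s$. Rerouting raises the noise by at most $4m\tau_s$. The new penalty terms at levels $j\ge s$ total at most $4m\tau_s$.

*Step 1: $\|\hat p-q_s\|\le2\tau_s$ for all $s$.* This holds for $s=0$. If it first fails at $s$, reroute from level $s$ to $\hat p$, which is allowed because $\|\hat p-q_{s-1}\|\le4\tau_s$. This removes a penalty of more than $8m\tau_s$ and adds at most $8m\tau_s$ to the score. That contradicts the choice of $\hat\ell$.

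*Step 2: stationarity.* Let $z\in P_S$ with $d=\|z-\hat p\|>0$. Let $s$ be the largest index in $\{1,\dots,S\}$ with $\tau_s\ge d$, or $s=1$ if there is none. Then $\tau_s\le2d$. Rerouting from level $s$ to $z$ is allowed, by Step 1 if $d\le\tau_s$ and trivially if $s=1$. Each penalty term at a level before $s$ grows by at most $4md$. Since $\hat\ell$ wins,
$$g(z)\ge g(\hat p)-8m\tau_s-4Smd\ge g(\hat p)-20Smd.$$
For an arbitrary $q\in P$, apply this to a nearest point $z\in P_S$. Since $g$ is $2n$-Lipschitz and $\tau_S\le\rho/(2n)$,
$$g(q)\ge g(\hat p)-20Sm(\|q-\hat p\|+\rho)-\rho.$$
Thus $\hat p$ is $\Lambda$-stationary.

*Step 3: a condition for keeping one's demand.* Define $B_i$ by (2) with $p=\hat p$. The utility of a profile $r$ is $\Phi_i(r)-\Psi_i(0)$, where
$$\Phi_i(r)=v_i(r)-\xi_i\cdot r+\Psi_i(r).$$
Taking $\ell=\hat\ell$ in (6) gives $\Phi_i(r)\le F(\hat\ell)$ for all $r\in\mathcal C_i$. On the other hand,
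$$\Phi_i(r_i(\hat p))=\min_\ell\big(F(\ell)-B_i(p_\ell)\big).$$
By Lemma 9, this minimum is attained at a live leaf. So user $i$ is assigned $r_i(\hat p)$ unless some live leaf $\ell\ne\hat\ell$ satisfies
$$B_i(p_\ell)>F(\ell)-F(\hat\ell).\tag{8}$$

*Step 4: counting the exceptions.* Fix a live leaf $\ell$ for which (8) holds for some user. Let $s$ be the first level at which its path leaves that of $\hat\ell$. By (4), $\|p_\ell-\hat p\|\le24\tau_s$, so (8) implies $F(\ell)-F(\hat\ell)\le48\tau_s$.

The noise terms of the two leaves differ by at most $4m\tau_s$. Their penalties at levels before $s$ differ by at most $96Sm\tau_s$ in total. By Step 1, the penalty of $\hat\ell$ at the remaining levels is at most $16m\tau_s$. Hence $g(p_\ell)-g(\hat p)\le O(Sm\tau_s)$, and (3) gives
$$\sum_iB_i(p_\ell)=O(\Lambda\tau_s).$$
Each user satisfying (8) contributes more than $\Gamma\tau_s$ to this sum, so there are $O(\Lambda/\Gamma)$ of them. Summing over at most $K$ live leaves completes the proof. ■

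We can now state the main result.

**Theorem 14** (Universal truthfulness with near-optimal welfare)**.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-jointly differentially private. For every outcome of its coins, reporting truthfully and following the assignment is a dominant strategy. Payments are nonnegative, and a truthful user with $0\in\mathcal C_i$ obtains utility at least $v_i(0)$.*

*Let $L=T\ln^3n\,\ln(n/\delta)$. For every type profile, truthful behavior gives*
$$\mathbb E[\mathrm{OPT}-W]=O\big(L(1/\epsilon+\ln n)\big).$$
*For every $\beta$, the loss is $O(L(1/\epsilon+1/\beta))$ with probability at least $1-\beta-3/n$.*

Proof: The incentive claims follow from Lemma 3. Privacy follows from Lemmas 9 and 11 and Proposition 5.

Let $k$ be the number of users not assigned $r_i(\hat p)$. On $\mathcal E$, Lemmas 3, 8 and 13 bound the loss by $2\Lambda+1+3k$. The parameters satisfy
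$$\Lambda=O(TS^3K/\epsilon)=O(L/\epsilon),\qquad K\Lambda S\epsilon_0=O(KTS^3)=O(L).$$
By Lemmas 12 and 13, $\mathbb P(\mathcal E\text{ and }k\ge y)=O(L/y)$ for all $y>0$. This gives the tail bound. Summing over $y=1,\dots,n$ gives $\mathbb E[k\mathbf 1_{\mathcal E}]=O(L\ln n)$. Outside $\mathcal E$ the loss is at most $3n$, which adds at most 9 to the expectation. ■

For the specifications of [10], every request is met with certainty, and the expected excess cost per vehicle is $\tilde O(T/(n\epsilon))$. The suboptimality bound in [10] decays as $(n\epsilon)^{-1/4}$, though it is obtained with pure privacy and a fixed tariff.

### D. Tradeoffs between truthfulness and suboptimality

A standard group privacy argument shows that dropping truthfulness cannot improve Theorem 14 by more than logarithmic factors.

**Proposition 15.** *Let $n\ge2T/\epsilon$ and $\delta\le\epsilon/10$. There is a cost $U$ satisfying Assumption 1 for which every $(\epsilon,\delta)$-jointly differentially private mechanism has expected loss at least $T/(40\epsilon)$ on some type profile.*

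Proof: Let $k=\lfloor1/\epsilon\rfloor$ and $U(y)=\sum_t\max\{y_t-k,0\}$. Each slot $t$ has $k$ regular users with $\mathcal C_i=\{0,e_t\}$, who value these profiles at $0$ and $1/4$. It also has $k$ occasional users, governed by an independent uniform bit $z_t$. If $z_t=1$, they have $\mathcal C_i=\{0,e_t\}$ with values $0$ and $3/4$. If $z_t=0$, they accept only the zero profile, at value 0, as do all remaining users.

Let $x_t$ be the fraction of regular users served in slot $t$. The loss in this slot is at least $k(1-x_t)/4$ if $z_t=0$, and at least $kx_t/2$ if $z_t=1$.

Put $b_j=\mathbb E[x_t\mid z_t=j]$. Changing the $k$ occasional users one at a time gives $b_0\le e\,b_1+ek\delta\le e\,b_1+0.28$. The expected loss in the slot is therefore at least
$$\frac k2\Big(\frac{1-b_0}4+\frac{b_1}2\Big)\ge\frac k{12}(1-b_0+e\,b_1)\ge0.06k\ge\frac1{40\epsilon}.$$
Sum over the slots. ■

Hard capacity limits can be met with the probability given by the tail bound.

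**Corollary 16.** *Suppose in addition that $0\in\mathcal C_i$, $v_i(0)=0$ and $0\le v_i\le1$, and that each slot has capacity $b$ and no other cost. Let $\Delta=O(L(1/\epsilon+1/\beta))$ be the tail bound of Theorem 14, and let $\alpha\in(0,1]$. If $b\ge6\Delta/\alpha$, there is a universally truthful, $(\epsilon,\delta)$-jointly private mechanism with the following property. With probability at least $1-\beta-3/n$, it respects all capacities and attains total value within $\alpha n$ of the fractional optimum.*

Proof: Put $b'=b-2\Delta$ and $\lambda=b'/(2n)$. Run Algorithm 1 on the values $\lambda v_i$ with $U(y)=\max\{0,\max_ty_t-b'\}$, and divide the tariffs by $\lambda$. Let $V^*$ and $V'$ be the fractional optima for capacities $b$ and $b'$. Let $\hat V$ be the total value of the outcome, and let $z$ be its cost under $U$.

With the stated probability, $\lambda\hat V-z\ge\lambda V'-\Delta$. Mixing schedules with the zero schedule shows that
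$$\hat V\le V'+nz/b',\qquad V'\ge V^*-2\Delta n/b.$$
The first inequality gives $z\le2\Delta$, so the capacities hold. The second gives $\hat V\ge V'-\Delta/\lambda\ge V^*-5\Delta n/b$. ■

The exactly truthful mechanism of [15] needs $b=\tilde O(\sqrt{Tn}/(\alpha\epsilon))$ for bundles in $[0,1]^T$. In that normalization, Corollary 16 needs $\tilde O(T^2(1/\epsilon+1/\beta)/\alpha)$. It removes the polynomial dependence on $n$, at the price of a worse dependence on $T$ and on the failure probability.

## V. A distributed mechanism with pure privacy

We now let the mediator learn about users only by broadcasting prices and collecting demands. A user may lie adaptively, as in [20]. The mediator rounds each noisy total to a random grid, and it denies the final price to any user who could have changed a rounded total. This rule adapts consensus estimates and cross-checking [7], [8]; random rounding is also used for replicability [16]. The price search combines recursive regularization [1], accuracy certificates [19] and the following result.

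**Proposition 17** (Cutting planes [21])**.** *Given a box $B\subset\mathbb R^T$ and $R\ge2$, a deterministic polynomial-time procedure adaptively selects $O(T\ln(TR))$ points $p_k\in B$, receiving a nonzero vector $d_k$ after each. At termination, the set $\{q\in B:d_k\cdot(p_k-q)\ge0\text{ for all }k\}$ contains no translate of $B/R$.*

Let $R=(8S+3)n$. Let $Q=O(T\ln^2n)$ bound the total number of points in $S$ runs of this procedure. Set
$$\omega=\frac{2QT}\beta,\qquad\mu=T\Big(\omega+\frac{2Q}\epsilon\ln(nQT)\Big).$$

---

**Algorithm 2** Distributed EV charging with pure joint privacy.

**Query at a price $p$**: Broadcast $p$. Each user $i$, who knows $\xi_i$, sends the mediator some $a_i\in\mathcal R$; the prescribed answer is $r_i(p)$. Form $Y$ by adding independent $\mathrm{Lap}(2Q/\epsilon)$ noise to each coordinate of $\sum_ia_i$. Round $Y$ down to a freshly and uniformly shifted copy of $\omega\mathbb Z^T$, obtaining $\hat X$. *Flag* user $i$ if this rounding map is not constant on $Y-a_i+[0,1]^T$.

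Let $B_1=P$ and $f_s(q)=g(q)+8\mu\sum_{j<s}\|q-\bar p_j\|$. For $s=1,\dots,S$:

1) Run Proposition 17 on $B_s$. Obtain $d_k$ from a subgradient of $f_s$ at $p_k$ by replacing the total demand with the answer $\hat X$ to a query. End the run early if $d_k=0$.

2) By linear programming, find convex weights $\lambda_k$ that minimize $\max_{q\in B_s}\sum_k\lambda_kd_k\cdot(p_k-q)$.

3) Set $\bar p_s=\sum_k\lambda_kp_k$ and $B_{s+1}=\{q\in P:\|q-\bar p_s\|\le\tau_s/2\}$.

A user who was never flagged receives the tariff $(\bar p_S+\xi_i)\cdot r$. Every other user receives the tariff $\|r\|_1$. Each user then takes his lexicographically first favorite profile.

---

**Theorem 18.** *Under Assumption 1, Algorithm 2 is $(\epsilon,0)$-jointly differentially private and uses $O(T\ln^2n)$ rounds. The mediator runs in polynomial time, given subgradients of $G$.*

*Fix the coins and any strategies of the other users that depend only on their own data and the broadcast prices. Then the tariff of user $i$ does not depend on his messages, so following the protocol is optimal for him.*

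*If all users follow the protocol, then with probability at least $1-\beta-2/n$ the loss is*
$$O\big(T^3\ln^3n/\beta+T^2\ln^4n/\epsilon\big).$$

Proof: Each total has $\ell_1$-sensitivity at most 2. By the Laplace mechanism and composition [5], the vectors $Y$, together with $\xi$ and the grid shifts, are $\epsilon$-differentially private. Each user's flag and tariff follow from this signal and his own answers. Proposition 5 therefore gives joint privacy.

For incentives, compare two strategies of user $i$, and argue by induction over the queries until he is flagged. The query, the other users' answers and $Y-a_i$ are the same under both strategies. So he is flagged under both or under neither. In the latter case $\hat X$ is also the same, and so is the next query. Thus his tariff is the same.

For welfare, note that a flag requires some coordinate of $Y$ to be within 1 of a grid point. Each coordinate does so with probability at most $2/\omega$, so nobody is flagged with probability at least $1-\beta$. With probability at least $1-1/n$, every $\hat X$ is within $\mu$ of the true total in the $\ell_1$-norm. Assume these two events and $\mathcal E_1$. We may also assume $\mu\le n$, since otherwise the bound $3n$ suffices. Then $\|d_k\|_1\le R$.

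We claim that $B_s$ contains all minimizers of $f_s$ on $P$. This is clear for $s=1$. The box $B_s$ has diameter at most $2\tau_s$. For each $q\in B_s$, some $k$ satisfies $d_k\cdot(p_k-q)\le2\tau_s$. Otherwise all $d_k$ would be nonzero and $q+(B_s-q)/R$ would survive every cut. By linear programming duality, the minimum in step 2 is at most $2\tau_s$. Convexity and the error bound on $d_k$ then give
$$f_s(\bar p_s)\le\min_Pf_s+2\tau_s(1+\mu)\le\min_Pf_s+4\mu\tau_s.$$
Any minimizer $q$ of $f_{s+1}$ therefore satisfies $8\mu\|q-\bar p_s\|\le4\mu\tau_s$. This proves the claim for $s+1$.

Let $p^\circ$ minimize $f_{S+1}$ on $P$, so that $\|p^\circ-\bar p_S\|\le\rho/(4n)$. For all $q\in P$,
$$g(q)\ge g(p^\circ)-8S\mu\|q-p^\circ\|\ge g(\bar p_S)-\rho-8S\mu(\|q-\bar p_S\|+\rho).$$
Thus $\bar p_S$ is $O(S\mu)$-stationary, and Lemma 8 gives the stated loss. ■

## VI. Conclusions and future work

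When energy requests and marginal costs are bounded and the mediator sets the bills, exact truthfulness under $(\epsilon,\delta)$-joint differential privacy costs at most logarithmic factors in the worst-case expected loss of a large fleet. As with a deterministic tax rule, the incentives hold for every realization of the noise. They therefore do not depend on the users' attitudes to risk or on the secrecy of the coins.

Neither mechanism has every desirable property. Algorithm 1 needs $\delta>0$ and examines $n^{O(T)}$ prices. Algorithm 2 is efficient and purely private, but its guarantee yields an expected loss only of order $\sqrt n$, up to factors in $T$, $1/\epsilon$ and $\ln n$. Both tail bounds scale as $1/\beta$ rather than $\ln(1/\beta)$, and neither mechanism is claimed to balance the budget or to resist coalitions. It remains open whether one mechanism can combine universal truthfulness, pure privacy, polynomial time and expected loss $\tilde O(T/\epsilon)$.

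## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems*, 2018.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[3] Y. Chen, S. Chong, I. A. Kash, T. Moran, and S. Vadhan. Truthful mechanisms for agents that value privacy. In *ACM Conference on Electronic Commerce*, 2013.

[4] E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi, and J. Ziani. Differentially private call auctions and market impact. In *ACM Conference on Economics and Computation*, 2020.

[5] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[6] V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *ACM Symposium on Theory of Computing*, 2020.

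[7] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In *ACM-SIAM Symposium on Discrete Algorithms*, 2003.

[8] B. Q. Ha and J. D. Hartline. Mechanism design via consensus estimates, cross checking, and profit extraction. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[9] M. T. Hale and M. Egerstedt. Approximately truthful multi-agent optimization using cloud-enforced joint differential privacy. *arXiv:1509.08161*, 2015.

[10] S. Han, U. Topcu, and G. J. Pappas. An approximately truthful mechanism for electric vehicle charging via joint differential privacy. In *American Control Conference*, 2015.

[11] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. In *ACM Symposium on Theory of Computing*, 2014.

[12] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu. Jointly private convex programming. In *ACM-SIAM Symposium on Discrete Algorithms*, 2016.

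[13] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? In *ACM Symposium on Theory of Computing*, 2016.

[14] Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *IEEE Symposium on Foundations of Computer Science*, 2012.

[15] Z. Huang and X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[16] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *ACM Symposium on Theory of Computing*, 2022.

[17] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: Incentives and privacy. In *Conference on Innovations in Theoretical Computer Science*, 2014.

[18] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *IEEE Symposium on Foundations of Computer Science*, 2007.

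[19] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

[20] T. Tanaka, F. Farokhi, and C. Langbort. Faithful implementations of distributed algorithms and control laws. *arXiv:1309.4372*, 2013.

[21] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73, 1996.

[22] B. Vöcking. A universally-truthful approximation scheme for multi-unit auctions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2012.
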